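\documentclass[DIV=10]{scrartcl}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}
\addtokomafont{disposition}{\rmfamily}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ebar}{\overline{e}}

\title{Convergent Data-driven Regularizations from Finitely Many Training Pairs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kabri et al.\ proved that the spectral filter minimizing the expected reconstruction error of a linear inverse problem converges as the noise level tends to zero. They left open whether this holds for the filter that is computed in practice, the minimizer of the empirical risk over $N$ training pairs. We answer this question. If the noise coefficients have $s$-H\"older distribution functions and uniformly integrable squares, we find the exact zero-noise limit of the error for every image distribution with finite second moment, uniformly in $N\ge 1+2/s$. The earlier theorem is the case $N=\infty$. The threshold is sharp for every $s$. For white noise with a given marginal law, a fixed sample size suffices if and only if the distribution function is H\"older continuous. For Gaussian or uniform noise, three pairs suffice and two do not. We also estimate the error from above and below, give conditions under which three pairs attain every convergence rate of the ideal filter, and prove convergence of the empirically learned filtered back-projection.
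\end{abstract}

\noindent\textbf{Keywords:} Inverse Problems, Regularization, Empirical Risk Minimization, Computerized Tomography

\section{Introduction}

Computerized tomography (CT) and many other imaging techniques require the solution of an equation
\begin{equation}\label{eq:model}
f^\delta=Au+\nu ,
\end{equation}
in which $u$ is the unknown image and $\nu$ is random noise of level $\delta$. Let $A:X\to Y$ be a compact linear operator between real Hilbert spaces, with infinite-dimensional range and singular system $(\sigma_n,u_n,v_n)_{n\in\mathbb N}$. Since $\sigma_n\to0$, division by the singular values is unstable. A \emph{spectral regularization} replaces it by
\begin{equation}\label{eq:R}
R(f;g)=\sum_n g_n\ip{f}{v_n}u_n
\end{equation}
with suitable coefficients $g_n$. For the Radon transform on $\R^2$, the corresponding method is filtered back-projection, in which a filter function takes the place of the sequence $g$.

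Kabri, Auras, Riccio, Bauermeister, Benning, Moeller and Burger \cite{kabri} study the coefficients that minimize $\E\|u-R(f^\delta;g)\|^2$. Their main result \cite[Theorem~3]{kabri} says that the mean-squared error of this \emph{ideal} filter vanishes as $\delta\to0$. The ideal filter depends on exact expectations, so it corresponds to an infinite training set. With $N$ pairs $(u^i,f^i)$ one minimizes instead
\begin{equation}\label{eq:erm}
\frac1N\sum_{i=1}^N\|u^i-R(f^i;g)\|^2 ,
\end{equation}
as the experiments in \cite{kabri} do. The convergence of this \emph{empirical} filter is left open at the end of \cite[Section~3.1]{kabri}, where it is noted that strong assumptions would be needed to control the sample correlation between images and noise. Indeed, \eqref{eq:erm} fits infinitely many unconstrained parameters, and each of them can blow up when signal and noise nearly cancel in the sample.

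In this work we determine when the empirical filter converges.
\begin{itemize}
\item \emph{Convergence} (Theorem~\ref{thm:conv}). For noise with $s$-H\"older distribution functions (Assumption~\ref{ass:noise}), the error at $u^\dagger$ tends to $\sum_n(q_n)^N\ip{u^\dagger}{u_n}^2$, uniformly in $1+2/s\le N\le\infty$. Here $q_n$ is the probability that a training image is orthogonal to $u_n$. The conclusions of \cite[Theorem~3]{kabri} therefore persist however slowly $N$ grows as $\delta\to0$. If all $q_n$ vanish, $N$ need not grow at all.
\item \emph{Necessity} (Theorem~\ref{thm:sharp}). H\"older continuity cannot be dropped and the threshold $1+2/s$ cannot be lowered. For bounded noise we give an exact criterion for each $N$.
\item \emph{Rates} (Theorem~\ref{thm:rates}). Under a fourth moment bound on the noise, we find the exact order of the error for fixed $N$ and every image distribution. For a large class of distributions it is within a factor $1+C/N$ of the ideal error, uniformly in $A$ and $\delta$.
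\item \emph{CT} (Theorem~\ref{thm:radon}). With Gaussian noise, filtered back-projection trained on three pairs converges for every image in $L^2(\R^2)$, provided the training images are non-zero and compactly supported.
\end{itemize}

\section{Related Work}

Spectral filters are a classical tool of regularization theory \cite{engl}. Choosing them by Bayes or empirical risk minimization was proposed by Chung, Chung and O'Leary \cite{chung}, and learned filters were analyzed as regularization methods in \cite{bauermeister,kabri}. Burger and Kabri \cite{burgerkabri} formulated the convergence uniformly over noise distributions and allowed the training noise to differ from the test noise. Burger, Kabri, Kutyniok, Lee and Weigand \cite{explainable} proved convergence rates. These convergence theorems concern the ideal filter. Optimized filters for back-projection are also studied in \cite{beckmann,fathi}.

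A second line of work treats finite samples. Alberti et al.\ \cite{alberti} bound the excess risk of a learned Tikhonov regularizer in infinite dimensions for a fixed noise distribution, and Chirinos Rodriguez et al.\ \cite{chirinos} analyze the learning of a single regularization parameter. Their sampling errors become small as $N$ grows, and the bounds do not give convergence as $\delta\to0$ with $N$ fixed. Holler \cite{holler} compares least squares with the best linear estimator in finite dimensions. If images and noise are both centred Gaussian, the classical formula recalled in \cite[Remark~4.3]{holler} can be applied to each singular vector. It shows that the empirical and ideal errors have ratio $1+1/(N-2)$, so the number three is known in that model. The formula relies on the regression residual being independent of the data, which fails for general distributions.

Closest in technique is Mourtada's analysis of random-design least squares \cite{mourtada}. It identifies a small-ball condition as the regularity needed for negative moments of sample covariances, and bounds the expected risk under additional moment conditions. We take the use of small-ball conditions from there. Computing negative moments by Laplace transforms is classical \cite{cressie}. The main new ingredient is Lemma~\ref{lem:key}, which holds for arbitrary fixed training images, is uniform in the signal-to-noise ratio, and reaches the smallest possible sample size with second moments only.

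\section{Supervised Learning of Spectral Regularizations from Finite Data}

In this section we first describe the empirical filter and estimate a single coefficient. We then prove convergence, show that the hypotheses are sharp, and derive rates.

\subsection{Empirically Learned Spectral Regularization}

We use the model of \cite{kabri}. The image $u$ is random with $\E\|u\|^2<\infty$, and we call its law the \emph{prior}. For each $\delta>0$ a noise distribution is given. The noise is centred and independent of $u$. It enters only through its coefficients $\ip{\nu}{v_n}$, so white noise is allowed. We set
\[
\Pi_n=\E\ip{u}{u_n}^2,\qquad \Delta_n=\E\ip{\nu}{v_n}^2,\qquad q_n=\Prob(\ip{u}{u_n}=0)
\]
and assume $\Delta_n\le\delta^2$. The noise is \emph{white} if $\Delta_n=\delta^2$ for all $n$. Neither the image coefficients nor the noise coefficients need to be independent across $n$.

Let $(u^i,f^i)$, $i=1,\dots,N$, be independent copies of $(u,Au+\nu)$, and put $\Pi_n^N=\frac1N\sum_i\ip{u^i}{u_n}^2$. The risk \eqref{eq:erm} can be minimized separately for each $n$. With the convention $0/0=0$, the empirical and the ideal coefficients are
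\begin{equation}\label{eq:g}
g_n^N=\frac{\sum_i\ip{u^i}{u_n}\ip{f^i}{v_n}}{\sum_i\ip{f^i}{v_n}^2},
\qquad
g_n^\infty=\frac{\sigma_n\Pi_n}{\sigma_n^2\Pi_n+\Delta_n},
\end{equation}
see \cite[Section~3.1]{kabri}. Computing $g^N$ requires neither the noise level nor the singular values.

For $u^\dagger\in\mathcal N(A)^\perp$ we average the squared error over the training set and an independent test noise:
\begin{equation}\label{eq:err}
\begin{aligned}
e^N(u^\dagger,\delta)&:=\E\|u^\dagger-R(Au^\dagger+\nu;g^N)\|^2\\
&=\sum_n\E(1-\sigma_ng_n^N)^2\ip{u^\dagger}{u_n}^2+\sum_n\Delta_n\E(g_n^N)^2 .
\end{aligned}
\end{equation}
The value $+\infty$ is allowed. Averaging also over the prior, and omitting the nullspace component as in \cite{kabri}, gives $\ebar^N(\delta)$. This is \eqref{eq:err} with $\Pi_n$ in place of $\ip{u^\dagger}{u_n}^2$. Since $g_n^\infty$ minimizes the $n$-th contribution,
\begin{equation}\label{eq:ideal}
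\ebar^N(\delta)\ge\ebar^\infty(\delta)=\sum_n\frac{\Pi_n\Delta_n}{\sigma_n^2\Pi_n+\Delta_n}.
\end{equation}

Our assumptions concern the standardized coefficients $\xi_{n,\delta}=\ip{\nu}{v_n}/\sqrt{\Delta_n}$, for those $n$ and $\delta$ with $\Delta_n>0$.

\begin{assumption}\label{ass:noise}
There are $s,L>0$ such that every $\xi=\xi_{n,\delta}$ satisfies
\begin{equation}\label{eq:holder}
\Prob(|\xi-a|\le\eps)\le(L\eps)^s\qquad\text{for all $a$ and all $\eps>0$}.
\end{equation}
For each $n$, the family $(|\xi_{n,\delta}|^2)_{\delta>0}$ is uniformly integrable.
\end{assumption}

For real $\xi$, condition \eqref{eq:holder} says that the distribution function is $s$-H\"older continuous. Thus $s\le1$, and $s=1$ means a bounded density. Uniform integrability is automatic if the noise is $\delta$ times a fixed random element. The next assumption is used only for rates.

\begin{assumption}\label{ass:four}
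There is $M$ such that $\E|\xi_{n,\delta}|^4\le M$ for all $n$ and $\delta$.
\end{assumption}

A log-concave density on $\R$ with mean zero and variance one is bounded by $1$, and its fourth moment is bounded by an absolute constant \cite[Section~5]{lovasz}. Hence log-concave noise satisfies both assumptions with $s=1$ and absolute constants. This covers Gaussian noise with any covariance and linear combinations of independent uniform variables, the two noise types in the experiments of \cite{kabri}.

\subsection{Estimates for a Single Coefficient}

Fix $n$ with $\Delta_n>0$ and define vectors $x,\xi,z\in\R^N$ by
\begin{equation}\label{eq:scaling}
x_i=\frac{\sigma_n\ip{u^i}{u_n}}{\sqrt{\Delta_n}},\qquad z_i=\frac{\ip{f^i}{v_n}}{\sqrt{\Delta_n}},\qquad \xi_i=z_i-x_i .
\end{equation}
The $\xi_i$ are independent copies of $\xi_{n,\delta}$ and are independent of $x$. Moreover,
\begin{equation}\label{eq:hS}
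h:=\frac{\ip xz}{|z|^2}=\sigma_ng_n^N,\qquad S:=\frac{|x|^2}N=\frac{\sigma_n^2\Pi_n^N}{\Delta_n}.
\end{equation}
We will show that $h$ is small when $S$ is small and close to one when $S$ is large. In this subsection and the next, $C$ denotes constants that depend only on $s$ and $L$. We begin with a standard type of estimate.

\begin{lemma}\label{lem:laplace}
Let $Z_1,\dots,Z_k$ be independent random vectors with $\Prob(|Z_i|\le\eps)\le(L\eps)^s$ for all $\eps>0$. Put $\beta=s/2$ and $\Lambda=(1+\beta)L^2$. Then
\[
\E e^{-t|Z_i|^2}\le(1+t/\Lambda)^{-\beta}\qquad\text{for }t\ge0 .
\]
If $k\ge1+2/s$, then $\E\big(\sum_i|Z_i|^2\big)^{-1}\le C/k$.
\end{lemma}

\begin{proof}
The variable $L^2|Z_i|^2$ stochastically dominates the law with density $\beta w^{\beta-1}$ on $[0,1]$. Using $e^{-y}\le(1+y/(1+\beta))^{-1-\beta}$ we get
\[
\E e^{-t|Z_i|^2}\le\int_0^1\frac{\beta w^{\beta-1}}{(1+tw/\Lambda)^{1+\beta}}\dd w
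=\bigg[\Big(\frac{w}{1+tw/\Lambda}\Big)^\beta\bigg]_0^1=(1+t/\Lambda)^{-\beta}.
\]
The identity $1/y=\int_0^\infty e^{-ty}\dd t$ now bounds the negative moment by $\Lambda/(k\beta-1)$. Finally, $k\beta\ge1+\beta$ implies $k\beta-1\ge k\beta^2/(1+\beta)$.
\end{proof}

The main estimate is stated for vector-valued samples, because Section~\ref{sec:radon} needs it for complex numbers.

\begin{lemma}\label{lem:key}
Let $N\ge1+2/s$. Let $\xi_1,\dots,\xi_N$ be i.i.d.\ in $\R^d$, satisfy \eqref{eq:holder} and have $\E|\xi_1|^2=1$. Put $\eta(t)=\E[|\xi_1|^2;|\xi_1|^2>t]$. For a deterministic $x\in(\R^d)^N$ let $z=x+\xi$, $h=\ip xz/|z|^2$ and $S=|x|^2/N$. Then
\begin{align}
\E h^2&\le C\min\{S,1\},\label{eq:keyA}\\
\E(1-h)^2&\le C\big(S^{-1/4}+\eta(\sqrt S/50)\big)&&\text{if }S\ge1,\label{eq:keyB}\\
\E(1-h)^2&\le CM/(1+S)&&\text{if }\E|\xi_1|^4\le M.\label{eq:keyC}
\end{align}
\end{lemma}

\begin{proof}
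By \eqref{eq:holder}, Lemma~\ref{lem:laplace} applies to the $z_i$. Hence $\E h^2\le|x|^2\,\E|z|^{-2}\le CS$. Since $M\ge1$, this proves \eqref{eq:keyA} and \eqref{eq:keyC} for $S\le1$. From now on let $S\ge1$. Then \eqref{eq:keyA} follows from \eqref{eq:keyB}, because $\eta\le1$. Note also that $\eta$ is non-increasing, and that $\eta(t)\le M/t$ under the fourth moment bound.

\emph{Step 1: reduction to cancellation.} Let $B=\{|z|<|x|/2\}$. Outside $B$ we have
\[
(1-h)^2=\frac{\ip{\xi}{z}^2}{|z|^4}\le\frac{4|\xi|^2}{|x|^2},
\]
and the right-hand side has mean $4/S$. On $B$ we have $|\xi|>|x|/2$, so $\Prob(B)\le4/S$. Therefore
\[
\E(1-h)^2\le12/S+2\,\E[h^2;B],
\]
and it remains to estimate the last term.

\emph{Step 2: the case $\lfloor N/2\rfloor\ge1+2/s$.} Split the indices into sets $I$ and $J$, each with at least $\lfloor N/2\rfloor$ elements, named so that $|x_I|^2\ge|x|^2/2$. On $B$ we have $|\xi_I|\ge|x_I|-|z|\ge|x|/5$. Also $h^2\le|x|^2/|z_J|^2$. Since $\xi_I$ and $z_J$ are independent, Lemma~\ref{lem:laplace} gives
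\[
\E[h^2;B]\le|x|^2\,\E|z_J|^{-2}\;\Prob(|\xi_I|\ge|x|/5)
\le CS\,\Prob\big(|\xi|^2/N\ge S/25\big)\le C\eta(S/50).
\]
For the last inequality, note that on this event the average of the variables $|\xi_i|^2\mathbf 1\{|\xi_i|^2>S/50\}$ is at least $S/50$, and apply Markov's inequality. This proves \eqref{eq:keyB} and \eqref{eq:keyC}.

\emph{Step 3: the remaining $N$.} These are bounded in terms of $s$, so factors depending on $N$ can be absorbed in $C$. We have
\[
h^2\le N\sum_iT_i,\qquad T_i=\frac{|x_i|^2|z_i|^2}{|z|^4}=|x_i|^2\int_0^\infty t|z_i|^2\prod_ke^{-t|z_k|^2}\dd t .
\]
Since $1/(N-1)\le\beta$, Lemma~\ref{lem:laplace} yields
\[
\E e^{-t|z_k|^2}\le y(t):=(\Lambda/t)^{1/(N-1)}.
\]
Integrating out the $N-1$ samples other than $i$ thus produces a factor of at most $\Lambda/t$. For each event $F$ determined by $\xi_i$ we obtain
\begin{equation}\label{eq:oneevent}
\E[T_i;F]\le\Lambda|x_i|^2\,\E\Big[\int_0^\infty|z_i|^2e^{-t|z_i|^2}\dd t;F\Big]\le\Lambda|x_i|^2\,\Prob(F).
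\end{equation}
Define $B_i=\{|\xi_i|>|x_i|/2\}$ and $F_j=\{|\xi_j|^2>S/4\}$, with probabilities $p_i$ and $p$. Then
\[
|x_i|^2p_i\le4\eta(|x_i|^2/4),\qquad Sp\le4\eta(S/4).
\]
Outside $B_i$ we have $|x_i|\le2|z_i|$ and hence $T_i\le4$. On $B$ at least one $F_j$ occurs. Consequently
\begin{equation}\label{eq:split}
\E[T_i;B]\le4\Prob(B)+\E[T_i;F_i]+\sum_{j\ne i}\E[T_i;B_i\cap F_j].
\end{equation}
The first term is at most $16/S$. By \eqref{eq:oneevent} and $|x_i|^2\le NS$, the second is at most $C\eta(S/4)$.

For $j\ne i$ we use $we^{-w}\le e^{-w/2}$ and $y(t/2)\le2y(t)$ to get
\[
\E\big[t|z_i|^2e^{-t|z_i|^2};B_i\big]\le\min\{p_i,2y\},\qquad
\E\big[e^{-t|z_j|^2};F_j\big]\le\min\{p,y\}\le\sqrt{py}.
\]
The other samples contribute at most $y^{N-2}$. Substituting $t=\Lambda y^{-(N-1)}$ gives
\[
\E[T_i;B_i\cap F_j]\le C|x_i|^2\sqrt p\int_0^\infty\min\{p_i,2y\}\,y^{-3/2}\dd y\le C|x_i|^2\sqrt{p\,p_i}.
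\]
If $|x_i|^2\le\sqrt S$, this is at most $C|x_i|/\sqrt S\le CS^{-1/4}$. If $|x_i|^2>\sqrt S$, we use \eqref{eq:oneevent} with $F=B_i$ instead and obtain the bound $C\eta(\sqrt S/4)$. With \eqref{eq:split} this proves \eqref{eq:keyB}. Under the fourth moment bound, $|x_i|^4p_i\le16M$ and $S^2p\le16M$. Then $|x_i|^2\sqrt{p\,p_i}\le16M/S$ for every $i$, which proves \eqref{eq:keyC}.
\end{proof}

Lower bounds will come from the following identity. It shows that the mixed terms in $\ip wz^2$ contribute non-negatively on average.

\begin{lemma}\label{lem:identity}
Let $(w_i,z_i)$, $i=1,\dots,N$, be i.i.d.\ pairs of square-integrable real random variables, and let $\phi(t)=\E e^{-tz_1^2}$. Then, in $[0,\infty]$,
\[
\E\frac{\ip wz^2}{|z|^4}=\sum_{i=1}^N\E\frac{w_i^2z_i^2}{|z|^4}
+N(N-1)\int_0^\infty t\,\big(\E[w_1z_1e^{-tz_1^2}]\big)^2\phi(t)^{N-2}\dd t ,
\]
where the last term is absent for $N=1$.
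\end{lemma}

\begin{proof}
For $\gamma>0$ replace $|z|^{-4}$ by $(|z|^2+\gamma)^{-2}=\int_0^\infty te^{-\gamma t}e^{-t|z|^2}\dd t$ and expand the square. All terms are integrable. Fubini's theorem and independence give the corresponding identity, with an extra factor $e^{-\gamma t}$ in the integral. Now let $\gamma\downarrow0$ and use monotone convergence in each term.
\end{proof}

\subsection{Convergence of the Regularization}

Conditioning on the training images, \eqref{eq:hS} and \eqref{eq:keyA} give
\begin{equation}\label{eq:noiseterm}
\Delta_n\E(g_n^N)^2\le C\min\{\Pi_n,\Delta_n/\sigma_n^2\}\qquad\text{for }N\ge1+2/s .
\end{equation}
This summable bound replaces any separate control of the sample correlations. In the main theorem we read $(q_n)^\infty$ as $1$ if $\Pi_n=0$ and as $0$ otherwise.

\begin{theorem}\label{thm:conv}
Let Assumption~\ref{ass:noise} hold. For every prior and every $u^\dagger\in\mathcal N(A)^\perp$,
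\[
e^N(u^\dagger,\delta)\longrightarrow\sum_n(q_n)^N\ip{u^\dagger}{u_n}^2
\qquad\text{and}\qquad
\ebar^N(\delta)\longrightarrow\sum_n(q_n)^N\Pi_n
\]
as $\delta\to0$, uniformly in $1+2/s\le N\le\infty$. In particular:
\begin{itemize}
\item[(i)] If all $q_n$ vanish, both errors tend to zero for every fixed $N\ge1+2/s$.
\item[(ii)] If $N=N(\delta)\to\infty$, at any speed, then $\ebar^{N}(\delta)\to0$. Moreover, $e^{N}(u^\dagger,\delta)\to0$ whenever $\ip{u^\dagger}{u_n}=0$ for all $n$ with $\Pi_n=0$.
\end{itemize}
\end{theorem}

\begin{proof}
For $N=\infty$ put $\Pi_n^\infty=\Pi_n$. Then $\sigma_ng_n^\infty=S/(1+S)$ with $S=\sigma_n^2\Pi_n/\Delta_n$, and this number satisfies \eqref{eq:keyA} and \eqref{eq:keyB}. The argument below therefore includes $N=\infty$.

By \eqref{eq:noiseterm}, the second sum in \eqref{eq:err} is at most $C\sum_n\min\{\Pi_n,\delta^2/\sigma_n^2\}$. This does not depend on $N$ and tends to zero by dominated convergence.

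The event $\Pi_n^N=0$ has probability $(q_n)^N$, and $g_n^N=0$ on it. Hence
\[
\E(1-\sigma_ng_n^N)^2=(q_n)^N+b_n^N(\delta),\qquad b_n^N(\delta):=\E\big[(1-\sigma_ng_n^N)^2;\Pi_n^N>0\big].
\]
If $\Pi_n=0$ or $\Delta_n=0$, then $b_n^N(\delta)=0$. Otherwise $0\le b_n^N(\delta)\le C$ by \eqref{eq:keyA}. Both $\ip{u^\dagger}{u_n}^2$ and $\Pi_n$ are summable. By dominated convergence it suffices to show $\sup_Nb_n^N(\delta)\to0$ for each $n$ with $\Pi_n>0$.

Realize the training images as the first $N$ terms of one infinite sequence, and let
\[
m_n=\inf\{\Pi_n^N:1\le N\le\infty,\ \Pi_n^N>0\}.
\]
The strong law of large numbers gives $\Pi_n^N\to\Pi_n>0$, so $m_n>0$ almost surely. Let $\eta_n(t)=\sup_\delta\E[\xi_{n,\delta}^2;\xi_{n,\delta}^2>t]$. By Assumption~\ref{ass:noise}, $\eta_n(t)\to0$ as $t\to\infty$. Fix $K\ge1$. If $\Pi_n^N>0$ and $\sigma_n^2m_n\ge K\delta^2$, then $S\ge K$. Applying Lemma~\ref{lem:key} conditionally on the images, we obtain
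\[
\sup_Nb_n^N(\delta)\le C\,\Prob(\sigma_n^2m_n<K\delta^2)+C\big(K^{-1/4}+\eta_n(\sqrt K/50)\big).
\]
Letting first $\delta\to0$ and then $K\to\infty$ proves the uniform convergence. Statement (i) is immediate. Statement (ii) follows by dominated convergence, since $q_n<1$ whenever $\Pi_n>0$.
\end{proof}

The case $N=\infty$ is \cite[Theorem~3]{kabri}, and for it the proof does not use Assumption~\ref{ass:noise}. For finite $N$ the limit has a simple meaning: the filter loses exactly those singular vectors that occur in none of the training images.

\begin{remark}
For white noise, the empirical filter is also a regularization in the classical sense. By \eqref{eq:noiseterm},
\[
\E\|R(\cdot\,;g^N)\|^2\le\sum_n\E(g_n^N)^2\le C\delta^{-2}\,\E\|u\|^2,
\]
so the operator is almost surely bounded. The first inequality also gives
\[
\E\sup_{\|f-Au^\dagger\|\le\delta}\|u^\dagger-R(f;g^N)\|^2\le2\,e^N(u^\dagger,\delta).
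\]
Thus Theorem~\ref{thm:conv} controls the worst-case error for deterministic perturbations of the data. For general noise with all $\Delta_n>0$, the same argument gives boundedness if $\sum_n\Pi_n/\Delta_n<\infty$. Theorem~\ref{thm:conv} does not need this condition.
\end{remark}

\subsection{Necessary Conditions}

We now show that Assumption~\ref{ass:noise} and the threshold $1+2/s$ reflect the true behaviour of the method. Fix any operator $A$ as above and a centred real random variable $\xi$ of variance one. Consider white noise in which every $\ip\nu{v_n}$ has the law of $\delta\xi$. Call a finite $N$ \emph{admissible} for $\xi$ if $\ebar^N(\delta)\to0$ for every prior whose $q_n$ all vanish. With independent copies $\xi_i$ of $\xi$ and $1/0=\infty$, define
\[
G_N(a)=\E\Big(\sum_{i=1}^N(a+\xi_i)^2\Big)^{-1},\qquad a\in\R .
\]

\begin{theorem}\label{thm:sharp}
\begin{itemize}
\item[(i)] If $G_N$ is unbounded, then $N$ is not admissible, and $\limsup_{\delta\to0}\ebar^N(\delta)=\infty$ for a prior concentrated on a single image.
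\item[(ii)] If $\xi$ is bounded, then $N$ is admissible if and only if $G_N$ is bounded.
\item[(iii)] Some $N$ is admissible if and only if the distribution function of $\xi$ is H\"older continuous.
\item[(iv)] The values $N=1,2$ are never admissible. If $\xi$ has a bounded density, then $N$ is admissible if and only if $N\ge3$.
\item[(v)] For every $s\in(0,1]$ there is a $\xi$ satisfying \eqref{eq:holder} for which $N$ is admissible if and only if $N\ge1+2/s$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) By Fatou's lemma, $G_N$ is lower semicontinuous. The set $\{G_N>8^k\}$ is therefore open and non-empty, and it contains some $a_k\ne0$ such that $-a_k$ is not an atom of $\xi$. Choose $n_1<n_2<\cdots$ with
\[
\delta_k:=2^{-k}\sigma_{n_k}/|a_k|\le1/k .
\]
Let the prior be concentrated on the image whose coefficient is $2^{-k}\operatorname{sign}(a_k)$ at $n_k$ and $2^{-n}$ at every other index $n$. At index $n_k$ and noise level $\delta_k$, all $x_i$ in \eqref{eq:scaling} equal $a_k$, and $z\ne0$ almost surely. Lemma~\ref{lem:identity} with $w=x$ gives $\E h^2\ge a_k^2G_N(a_k)$. Hence
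\[
\ebar^N(\delta_k)\ge\frac{\delta_k^2}{\sigma_{n_k}^2}\,\E h^2\ge4^{-k}G_N(a_k)\ge2^k .
\]

(ii) Necessity follows from (i). Conversely, let $|\xi|\le K$ and $G_N\le G$. For every $x\in\R^N$, H\"older's inequality gives
\[
\E|z|^{-2}=\int_0^\infty\prod_i\E e^{-t(x_i+\xi_i)^2}\dd t\le\prod_iG_N(x_i)^{1/N}\le G .
\]
Thus $\E h^2\le NGS$. For $S\ge4K^2$ the event $B$ in the proof of Lemma~\ref{lem:key} is empty, so $\E(1-h)^2\le4/S$. These bounds imply \eqref{eq:keyA} and \eqref{eq:keyB} with constants depending on $N$, $G$ and $K$. The proof of Theorem~\ref{thm:conv} then applies to this $N$.

(iii) Sufficiency follows from Theorem~\ref{thm:conv}. If $N$ is admissible, then $G_N$ is bounded by (i). The inequality
\[
\Prob(|a+\xi|\le\eps)^N\le N\eps^2G_N(a)
\]
shows that the distribution function is H\"older continuous with exponent $2/N$.

(iv) Sufficiency of $N\ge3$ is Theorem~\ref{thm:conv} with $s=1$. Since $G_1\ge G_2$, it remains to show that $G_2$ is unbounded. Put $H(a,\eps)=\Prob(|a+\xi|\le\eps)$. Then
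\[
G_2(a)\ge\tfrac12\,\E\big(\max_{i=1,2}|a+\xi_i|\big)^{-2}=\int_0^\infty H(a,\eps)^2\eps^{-3}\dd\eps .
\]
For $\eps\le1$ we have $\int_{-3}^3H(a,\eps)\dd a\ge2\eps\,\Prob(|\xi|\le2)\ge\eps$. By the Cauchy--Schwarz inequality, $\int_{-3}^3H(a,\eps)^2\dd a\ge\eps^2/6$. Hence $\int_{-3}^3G_2(a)\dd a=\infty$.

(v) Let $V$ have density $\frac s2|t|^{s-1}$ on $[-1,1]$. Then $\Prob(|V-a|\le\eps)\le\eps^s$, with equality for $a=0$ and $\eps\le1$. Set
\[
a_k=2^k,\qquad p_k=4^{-k}k^{-2},\qquad \ell_k=p_k^{1/s}.
\]
Let the law of $\zeta$ be the mixture that gives weight $p_k$ to each of the laws of $a_k+\ell_kV$ and $-a_k+\ell_kV$, for $k\ge2$, and the remaining weight to the law of $V$. The remaining weight is at least $1/2$. The variable $\zeta$ is symmetric and has finite variance $\vartheta^2$. Each component contributes mass at most $\eps^s$ to an interval of radius $\eps$. For $\eps<1$ such an interval meets the support of at most one component. So $\xi=\zeta/\vartheta$ satisfies \eqref{eq:holder}, and every $N\ge1+2/s$ is admissible.

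Now let $N<1+2/s$. Let the prior give probability $1/2$ to each of the images
\[
\sum_k\frac1k\,u_k\qquad\text{and}\qquad\sum_k\frac{\ell_k}{ka_k}\,u_k .
\]
Consider index $k\ge2$ at noise level $\delta_k=\vartheta\sigma_k/(ka_k)$, which tends to zero. Multiply the vectors in \eqref{eq:scaling} by $\vartheta$, which does not change $h$. Then $x_i\in\{a_k,\ell_k\}$ and $z_i=x_i+\zeta_i$. Consider the event
\[
x_1=a_k,\quad \ell_k/2\le|z_1|\le\ell_k,\qquad x_j=\ell_k,\quad|\zeta_j|\le\ell_k\quad(j\ge2).
\]
Its probability is at least $2^{-N}(1-2^{-s})p_k(p_k/2)^{N-1}$, and $|z|^2\le4N\ell_k^2$ on it. Lemma~\ref{lem:identity} gives, with $c>0$ independent of $k$,
\[
\E h^2\ge\E\frac{x_1^2z_1^2}{|z|^4}\ge c\,\frac{a_k^2\,p_k^N}{\ell_k^2}=c\,4^{k(1+2/s-N)}\,k^{4/s-2N}.
\]
This grows exponentially in $k$. Therefore
\[
\ebar^N(\delta_k)\ge\Pi_k\,\E(1-h)^2\ge\frac1{2k^2}\Big(\frac12\E h^2-1\Big)\longrightarrow\infty .\qedhere
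\]
\end{proof}

\begin{remark}
Without a condition on the noise, even an arbitrarily fast growth of $N(\delta)$ may not help. Suppose $\Prob(\xi=0)=p>0$ and all $q_n$ vanish. Then $g_n^N=1/\sigma_n$ with probability at least $p^N$, so $\ebar^N(\delta)\ge p^N\delta^2\sum_n\sigma_n^{-2}=\infty$ for all finite $N$ and all $\delta>0$.

These negative results concern the minimizer of \eqref{eq:erm}. If $\delta$ and the singular values are known, one can instead insert $\Pi_n^N$ and $\delta^2$ into the formula for $g_n^\infty$. When all $\Pi_n^N$ are positive, that method is covered by \cite[Theorem~2]{burgerkabri}, applied to the empirical distribution of the images.
\end{remark}

\subsection{Convergence Rates}

In this subsection let $\Delta_n>0$ for all $n$. The error is governed by the following variant of \eqref{eq:ideal}:
\[
D^N(\delta)=\sum_n\E\,\frac{\Pi_n\Delta_n}{\sigma_n^2\Pi_n^N+\Delta_n}.
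\]
To compare it with the ideal error we consider two conditions on the prior, each imposed for all $n$ with $\Pi_n>0$:
\begin{align}
\E\ip u{u_n}^4&\le M\,\Pi_n^2,\label{eq:priorfour}\\
\Prob\big(|\ip u{u_n}|\le\eps\sqrt{\Pi_n}\big)&\le(L\eps)^s\qquad\text{for all }\eps>0.\label{eq:priorsmall}
\end{align}
Both hold with $s=1$ and absolute constants for centred log-concave priors, and for a prior concentrated on one image.

\begin{theorem}\label{thm:rates}
Let Assumptions~\ref{ass:noise} and~\ref{ass:four} hold. There are $c,C>0$, depending only on $s$, $L$ and $M$, such that the following holds for all $\delta>0$ and all finite $N\ge1+2/s$.
\begin{itemize}
\item[(i)] For every prior, $\frac cN D^N(\delta)\le\ebar^N(\delta)\le C\,D^N(\delta)$.
\item[(ii)] Under \eqref{eq:priorfour}, $\ebar^N(\delta)\le C\big(\ebar^\infty(\delta)+e^{-N/(8M)}\,\E\|u\|^2\big)$.
\item[(iii)] Under \eqref{eq:priorsmall}, $\ebar^\infty(\delta)\le\ebar^N(\delta)\le C\,\ebar^\infty(\delta)$.
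\item[(iv)] Under both conditions, $\ebar^N(\delta)\le(1+C/N)\,\ebar^\infty(\delta)$.
\end{itemize}
\end{theorem}

\begin{proof}
Indices with $\Pi_n=0$ contribute nothing. Fix $n$ with $\Pi_n>0$, use the notation \eqref{eq:scaling}--\eqref{eq:hS}, and put $P=\E S=\sigma_n^2\Pi_n/\Delta_n$. The $n$-th terms of $D^N$ and $\ebar^\infty$ are $\Pi_n\E(1+S)^{-1}$ and $\Pi_n(1+P)^{-1}$.

(i) By \eqref{eq:keyC}, $\Pi_n\E(1-h)^2\le C\Pi_n\E(1+S)^{-1}$. By \eqref{eq:noiseterm} and Jensen's inequality,
\[
\Delta_n\E(g_n^N)^2\le C\Pi_n(1+P)^{-1}\le C\Pi_n\E(1+S)^{-1}.
\]
This proves the upper bound. For the lower bound, Lemma~\ref{lem:identity} with $w=\xi$ gives
\[
\E(1-h)^2\ge\sum_i\E\frac{\xi_i^2z_i^2}{|z|^4}.
\]
Choose $\eps_0$ with $(L\eps_0)^s=1/8$ and condition on $x$. Each of the four events
\[
|\xi_i|>\eps_0,\qquad|z_i|>\eps_0,\qquad|\xi_i|\le3,\qquad|z|^2\le8N(1+S)
\]
fails with probability at most $1/8$. On their intersection $|x_i|\le(1+3/\eps_0)|z_i|$, so $z_i^2\ge c(1+x_i^2)$. The conditional mean of the $i$-th summand is thus at least $c(1+x_i^2)/(N^2(1+S)^2)$. Summing over $i$ and averaging over $x$ gives $\E(1-h)^2\ge\frac cN\E(1+S)^{-1}$.

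(ii) We have $\E(1+S)^{-1}\le2(1+P)^{-1}+\Prob(S\le P/2)$. The inequality $e^{-y}\le1-y+y^2/2$ for $y\ge0$ and \eqref{eq:priorfour} give $\E e^{-tx_1^2/P}\le e^{-t+Mt^2/2}$. Chernoff's bound with $t=1/(2M)$ yields $\Prob(S\le P/2)\le e^{-N/(8M)}$. Now apply (i).

(iii) Lemma~\ref{lem:laplace}, applied to $x_i/\sqrt P$, gives $\E(P/S)\le C$. Since $(1+P)/(1+S)\le1+P/S$, we get $D^N\le C\,\ebar^\infty$. Now apply (i) and \eqref{eq:ideal}.

(iv) By (iii) we may assume $(N-2)s\ge64$. Put $Q=1+P$ and $\overline h=P/Q$, and define
\[
W_i=\frac{x_i-\overline hz_i}{\sqrt{\overline h}}=\frac{x_i-P\xi_i}{\sqrt{PQ}},\qquad Z_i=\frac{z_i}{\sqrt Q}.
\]
The $n$-th term of $\ebar^N$ is $\Delta_n/\sigma_n^2$ times the mean of
\[
(1-h)^2P+h^2=\overline h+Q(h-\overline h)^2=\overline h\Big(1+\frac{\ip WZ^2}{|Z|^4}\Big).
\]
The $n$-th term of $\ebar^\infty$ is $\overline h\Delta_n/\sigma_n^2$. So we must show $\E[\ip WZ^2/|Z|^4]\le C/N$.

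We first prove a small-ball estimate for $Z_1$ that is uniform in $P$. Let $\eps\le1/2$. If $Q\le1/\eps$, then \eqref{eq:holder} gives $\Prob(|Z_1|\le\eps)\le(L\sqrt\eps)^s$. If $Q>1/\eps$, then $P\ge Q/2$, and $|Z_1|\le\eps$ implies
\[
|\xi_1|>\eps^{1/4}\sqrt Q\qquad\text{or}\qquad|x_1|\le3\eps^{1/4}\sqrt P .
\]
By Chebyshev's inequality and \eqref{eq:priorsmall}, this has probability at most $\sqrt\eps+(3L\eps^{1/4})^s$. Since $s\le1$, we conclude that $\Prob(|Z_1|\le\eps)\le(C\eps)^{s/4}$ for all $\eps>0$. Lemma~\ref{lem:laplace} gives $\phi(t):=\E e^{-tZ_1^2}\le(1+t/C)^{-s/8}$. With $m=(N-2)s/8\ge8$ it follows that
\[
\int_0^\infty t^k\phi(t)^{N-2}\dd t\le\frac{C}{(m-1)\cdots(m-k-1)}\le CN^{-k-1}\qquad\text{for }k=1,3 .
\]
Next, $\E W_1Z_1=0$, and Minkowski's inequality gives $\E W_1^4\le4M$ and $\E Z_1^4\le4M$. Hence $\E W_1^2Z_1^2\le4M$ and
\[
\big|\E[W_1Z_1e^{-tZ_1^2}]\big|=\big|\E[W_1Z_1(e^{-tZ_1^2}-1)]\big|\le t\,\E|W_1||Z_1|^3\le4Mt .
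\]
We apply Lemma~\ref{lem:identity} and write $|Z|^{-4}=\int_0^\infty te^{-t|Z|^2}\dd t$ in its diagonal terms. This yields
\[
\E\frac{\ip WZ^2}{|Z|^4}\le\int_0^\infty\big(4MNt+16M^2N^2t^3\big)\phi(t)^{N-2}\dd t\le\frac CN .\qedhere
\]
\end{proof}

For fixed $N$, part (i) gives the exact order of the error as $\delta\to0$ for an arbitrary prior. Part (iv) is of the same type as the least squares bounds in \cite{mourtada}; what matters here is that its constant is independent of $A$ and $\delta$. The Gaussian ratio $1+1/(N-2)$ shows that the order $1/N$ cannot be improved.

\begin{remark}
Theorem~\ref{thm:rates} transfers the known rates to finite data. For instance, suppose $\Pi_n=O(n^{-a})$ and $\Delta_n/\sigma_n^2=O(\delta^2n^b)$ with $a>1$ and $b>-1$. Then $\ebar^\infty(\delta)=O(\delta^{2(a-1)/(a+b)})$ by \cite[Theorem~2]{explainable}. Let the noise be log-concave. If the prior satisfies \eqref{eq:priorsmall} with $s=1$, part (iii) gives the same rate with three training pairs. If it satisfies only \eqref{eq:priorfour}, part (ii) gives this rate once $N\ge\max\{3,16M\log(1/\delta)\}$.
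\end{remark}

\section{Learned Radon Filters}\label{sec:radon}

In this section $A$ is the Radon transform on $\R^2$, and we work in the Fourier setting of \cite[Section~4]{kabri}. For $\omega=(r,\theta)\in\R\times[0,\pi]$, let $\hat u(\omega)$ be the Fourier transform of $u$ at $r(\cos\theta,\sin\theta)$. It is normalized so that
\[
\|u\|^2=\int|\hat u|^2\dd\mu,\qquad \mathrm d\mu=|r|\dd r\dd\theta .
\]
By the central slice theorem, transforming \eqref{eq:model} in the offset variable gives $\hat f^\delta=\hat u+\hat\nu$. The filtered back-projection $R(f^\delta;\rho)$ with a real filter $\rho=|r|\psi$ has Fourier transform $\psi\hat f^\delta$. We take these two formulas as the definitions of the data and the reconstruction. The empirical risk is minimized by $\rho^N=|r|\psi^N$, where
\[
\psi^N(\omega)=\frac{\operatorname{Re}\sum_i\hat u^i(\omega)\overline{\hat f^i(\omega)}}{\sum_i|\hat f^i(\omega)|^2}.
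\]
This is the empirical filter derived in \cite[Section~4]{kabri}.

We assume that $\hat\nu$ is a jointly measurable centred random field, independent of the images, and that $\Delta(\omega)=\E|\hat\nu(\omega)|^2$ is finite and tends to zero with $\delta$ for almost every $\omega$. Assumption~\ref{ass:noise} now refers to the variables $\hat\nu(\omega)/\sqrt{\Delta(\omega)}$ in $\mathbb C=\R^2$, with $\omega$ in place of $n$. For compactly supported images, no condition corresponding to $q_n=0$ has to be checked.

\begin{theorem}\label{thm:radon}
Let Assumption~\ref{ass:noise} hold. Let the training images satisfy $\E\|u\|^2<\infty$ and be almost surely non-zero and compactly supported. Then for every $u^\dagger\in L^2(\R^2)$,
\[
\lim_{\delta\to0}\ \sup_{N\ge1+2/s}\E\|u^\dagger-R(Au^\dagger+\nu;\rho^N)\|^2=0 .
\]
The same holds if $u^\dagger$ is drawn independently from the prior. For Gaussian noise, both statements hold for all $N\ge3$.
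\end{theorem}

\begin{proof}
The error equals
\[
\int\Big(\E(1-\psi^N)^2\,|\hat u^\dagger|^2+\Delta\,\E(\psi^N)^2\Big)\dd\mu .
\]
The Fourier transform of a non-zero compactly supported image is real analytic and not identically zero, so its zeros form a null set. By Fubini's theorem, $\Prob(\hat u(\omega)=0)=0$ for almost every $\omega$.

Fix such an $\omega$. If $\Delta(\omega)=0$, then $\psi^N(\omega)=1$ almost surely. Otherwise $\psi^N(\omega)$ is the quantity $h$ of Lemma~\ref{lem:key} with $d=2$ and $x_i=\hat u^i(\omega)/\sqrt{\Delta(\omega)}$. Put $\Pi(\omega)=\E|\hat u(\omega)|^2$, so that $\int\Pi\dd\mu=\E\|u\|^2<\infty$. By \eqref{eq:keyA},
\[
\Delta\,\E(\psi^N)^2\le C\min\{\Pi,\Delta\},\qquad \E(1-\psi^N)^2\le C .
\]
The estimate of $b_n^N$ in the proof of Theorem~\ref{thm:conv} applies with $1$ in place of $\sigma_n$ and $\Delta(\omega)$ in place of $\delta^2$. It shows that $\sup_N\E(1-\psi^N(\omega))^2\to0$ for almost every $\omega$. Dominated convergence proves the first claim. Replacing $|\hat u^\dagger|^2$ by $\Pi$ proves the second.

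Finally, let $\xi$ be a centred Gaussian vector in $\R^2$ with $\E|\xi|^2=1$. One of its coordinates has variance at least $1/2$, so $\Prob(|\xi-a|\le\eps)\le2\eps/\sqrt\pi$. Also $\E|\xi|^4\le3$. Hence Assumption~\ref{ass:noise} holds with $s=1$.
\end{proof}

\section{Conclusions \& Outlook}

Learned spectral regularization does not need an infinite training set in order to converge. For the empirical risk minimizer, the number of pairs required is set by the regularity of the noise distribution, and it does not depend on the degree of ill-posedness. Over the class of $s$-H\"older noise laws this number is exactly $\lceil1+2/s\rceil$, and for each law with bounded density it is three. Under a fourth moment bound on the noise and a small-ball condition on the prior, the same number of pairs reproduces the convergence rate of the ideal filter. The convergence theorem carries over to filtered back-projection.

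Two questions remain. The criterion in Theorem~\ref{thm:sharp}(ii) is proved for bounded noise. For an individual unbounded law with a H\"older distribution function but no bounded density, our results only bound the least admissible $N$ from both sides. In addition, all errors here are averaged over the training set, and it would be useful to know the threshold for almost sure convergence as $\delta\to0$.

\begin{thebibliography}{99}

\bibitem{kabri} S.~Kabri, A.~Auras, D.~Riccio, H.~Bauermeister, M.~Benning, M.~Moeller and M.~Burger. Convergent data-driven regularizations for CT reconstruction. \emph{Commun. Appl. Math. Comput.} 6 (2024), 1342--1368. arXiv:2212.07786.

\bibitem{engl} H.~W. Engl, M.~Hanke and A.~Neubauer. \emph{Regularization of Inverse Problems}. Kluwer, 1996.

\bibitem{chung} J.~Chung, M.~Chung and D.~P. O'Leary. Designing optimal spectral filters for inverse problems. \emph{SIAM J. Sci. Comput.} 33 (2011), 3132--3152.

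\bibitem{bauermeister} H.~Bauermeister, M.~Burger and M.~Moeller. Learning spectral regularizations for linear inverse problems. NeurIPS Workshop on Deep Learning and Inverse Problems, 2020.

\bibitem{burgerkabri} M.~Burger and S.~Kabri. Learned regularization for inverse problems: Insights from a spectral model. arXiv:2312.09845, 2023.

\bibitem{explainable} M.~Burger, S.~Kabri, G.~Kutyniok, Y.~Lee and L.~Weigand. Explainable learning based regularization of inverse problems. arXiv:2512.08758, 2025.

\bibitem{beckmann} M.~Beckmann and J.~Nickel. Optimized filter functions for filtered back projection reconstructions. arXiv:2408.06471, 2024.

\bibitem{fathi} H.~Fathi, A.~Skorikov and T.~van Leeuwen. Data-driven filter design for flexible and noise-robust tomographic imaging. arXiv:2602.13048, 2026.

\bibitem{alberti} G.~S. Alberti, E.~De Vito, M.~Lassas, L.~Ratti and M.~Santacesaria. Learning the optimal Tikhonov regularizer for inverse problems. \emph{Adv. Neural Inf. Process. Syst.} 34 (2021). arXiv:2106.06513.

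\bibitem{chirinos} J.~Chirinos Rodriguez, E.~De Vito, C.~Molinari, L.~Rosasco and S.~Villa. On learning the optimal regularization parameter in inverse problems. arXiv:2311.15845, 2023.

\bibitem{holler} G.~Holler. How many samples are needed to reliably approximate the best linear estimator for a linear inverse problem? arXiv:2107.00215, 2021.

\bibitem{mourtada} J.~Mourtada. Exact minimax risk for linear least squares, and the lower tail of sample covariance matrices. \emph{Ann. Statist.} 50 (2022), 2157--2178. arXiv:1912.10754.

\bibitem{cressie} N.~Cressie, A.~S. Davis, J.~L. Folks and G.~E. Policello. The moment-generating function and negative integer moments. \emph{Amer. Statist.} 35 (1981), 148--150.

\bibitem{lovasz} L.~Lov\'asz and S.~Vempala. The geometry of logconcave functions and sampling algorithms. \emph{Random Structures Algorithms} 30 (2007), 307--358.

\end{thebibliography}

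\end{document}
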